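# STATIONARITY AND DIMENSION OF CLOSED SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kruger calls a closed set Ω stationary at a point if the system {Ω, Ω} is stationary there. It is shown that a nonempty closed subset of $\mathbb R^d$ of Hausdorff dimension at most $d/2$ is stationary at a residual set of its points, and that the bound $d/2$ cannot be increased. For $n$ copies of a set the critical dimension is $d(1-1/n)$. If the stationarity constant is at least $\alpha\in(0,1]$ at every point, the least possible excess of the dimension over the critical value lies, up to constant factors, between two powers of $\alpha$. For two copies of a planar continuum it is of exact order $\alpha$.

*2020 Mathematics Subject Classification.* 49J53, 28A78; Secondary: 28A75, 28A80.

*Key words and phrases.* set system, extremality, stationarity, semitransversality, difference set, Hausdorff dimension.

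## 1. Introduction

It has been known since Steinhaus [13] that a set of positive measure cannot be separated from itself by a small translation. Some null sets behave in the same way. The simplest example is a cross in the plane: two copies of it, shifted by at most $\rho$, still meet within distance of order $\rho$ from the centre. The centre is exceptional, however. Near any other point an arbitrarily small shift separates the copies.

Kruger [7] graded this behaviour for general set systems by the notions of *extremality*, *stationarity* and *weak stationarity*. In Section 7 of that paper they are applied to a single set Ω through the system {Ω, Ω}. The dual criterion of [7] describes weak stationarity, for which the two copies are examined near two different points. Stationarity involves one point only (cf. [7, Remark 11]) and is not characterized there. We ask how thin a closed set can be if it has no stationary point at all.

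Consider $n\ge2$ copies of a set in $\mathbb R^d$ and put
$$s=d(1-1/n).$$
We prove that every nonempty closed set of Hausdorff dimension at most $s$ has a residual set of stationary points, while sets without stationary points exist in every dimension in $(s,d]$. More precisely, let $\Delta(\alpha)$ be the infimum of the dimensions of nonempty closed sets whose stationarity constant is at least $\alpha\in(0,1]$ everywhere. Then
$$c\,\alpha^{d(n-1)(2n-1)}\le\Delta(\alpha)-s\le C\alpha^{s}.\tag{1}$$
We do not determine the exact power in general. For two copies of a planar continuum we do: the right-hand side of (1) gives the true order.

Absence of stationarity has since been studied under the names *semiregularity* and *semitransversality* [3, 8, 9], mainly through metric characterizations. The number $s$ comes from a familiar count of parameters, and it is the threshold for translated $n$-point patterns in random fractals [12]. This count concerns box dimension: a closed set of Hausdorff dimension zero can contain a translate of every finite set [4]. Nor does the count exclude the critical dimension itself, as the cross shows. Sufficient conditions for robust intersection in terms of thickness can be found in [14].

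The closest lower estimate known to us is the theorem of Bishop and Jones [2] on uniformly wiggly continua. For $d=n=2$ and connected sets it leads to an excess of order $\alpha^2$. We improve this to the optimal order $\alpha$. For disconnected sets wiggliness does not force any excess, and another argument is needed.

That argument counts parallelograms. Let $n=2$. If two pieces of Ω contain pairs $a,a+t$ and $b,b+t$, then the difference $a-b$ is represented twice. In the critical dimension all scales of $t$ contribute equally to the number of such coincidences. This logarithmic divergence is well known. It underlies Erdős's theorem on infinite Sidon sequences (see [5]) and is related to the endpoint results on supports of Fourier transforms in [1, 11]. By itself it says nothing about the size of $\Omega-\Omega$, since the coincidences may concentrate on few differences. We exclude such concentration by a stopping rule.

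Section 2 contains the definitions, and Section 3 two facts about packings. The lower estimate in (1) is proved in Section 4. The examples are constructed in Section 5. They also show that stationarity cannot be replaced by local extremality in our conclusion. Section 6 treats planar continua and Ahlfors regular sets of dimension $s$, the latter being stationary almost everywhere.

All spaces carry the maximum norm $|\cdot|$; another norm would change only the constants. The closed ball is $B_\rho(x)$, with $B_\rho=B_\rho(0)$. Lebesgue measure of a set $E$ is $|E|$. A dyadic cube $Q$ of generation $j$ is half-open and has side $\ell(Q)=2^{-j}$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$ and $n$. We put
$$D=d(n-1)=ns,\qquad p=D(2n-1).$$
For covering theorems, density theorems and the mass distribution principle we refer to [10].

## 2. Stationarity of a Single Set

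Let $\Omega\subset\mathbb R^d$ be closed and $x\in\Omega$. For the system of $n$ copies of Ω the constants (1), (2) of [7] are
$$\theta_\rho(x)=\sup\Big\{r\ge0:\ \bigcap_{i=1}^n(\Omega-a_i)\cap B_\rho(x)\ne\emptyset\quad\forall a_i\in B_r\Big\},$$
$$\theta(x)=\liminf_{\rho\to+0}\theta_\rho(x)/\rho .$$

**Definition 1.** The point $x$ is

(i) *locally extremal* if $\theta_\rho(x)=0$ for some $\rho>0$;

(ii) *stationary* if $\theta(x)=0$.

For $n=2$ this agrees with [7, Definition 2].

Fix $\alpha\in(0,1]$. We will work with the following condition on $x$ and $\rho$:
$$\forall a_1,\dots,a_n\in B_{\alpha\rho}\quad\exists y\in B_\rho(x):\quad y+a_i\in\Omega,\quad i=1,\dots,n.\tag{2}$$
It holds whenever $\theta_\rho(x)>\alpha\rho$. A category argument makes it locally uniform.

**Proposition 1.** *If $\{x\in\Omega:\theta(x)>\alpha\}$ is not meagre in Ω, then there are $x^\circ\in\Omega$ and $\rho^\circ>0$ such that (2) holds for all $x\in\Omega\cap B_{\rho^\circ}(x^\circ)$ and $0<\rho\le\rho^\circ$.*

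*Proof.* For $j\in\mathbb N$ consider the points of Ω that satisfy (2) for all $\rho\le1/j$. They form a closed set, because Ω is closed and balls are compact. These sets cover $\{\theta>\alpha\}$, so one of them has nonempty interior relative to Ω. □

## 3. Packings

A *packing* of a set is a finite family of pairwise disjoint closed balls with centres in that set. As in [2], the dimension will be estimated by finding a definite gain in every ball.

**Proposition 2.** *Let $x^\circ\in\Omega$, $\rho^\circ>0$ and $0<\delta<1/2$. Suppose that every ball $B_\rho(x)\subset B_{\rho^\circ}(x^\circ)$ with $x\in\Omega$ contains a packing of Ω whose radii satisfy*
$$\delta\rho\le r_i\le\rho/2,\qquad\sum_i r_i^s\ge2\rho^s.$$
*Then $\dim_H\Omega\ge s+1/\log_2(1/\delta)$.*

*Proof.* Denote the right-hand side by $\sigma$. Since $\delta^{\sigma-s}=1/2$, each packing satisfies $\sum r_i^\sigma\ge\rho^\sigma$.

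Iterate the hypothesis to obtain a tree of balls with root $B_{\rho^\circ}(x^\circ)$. Give the root the mass $(\rho^\circ)^\sigma$, and divide the mass of each ball among its children in proportion to $r_i^\sigma$. This defines a measure on Ω for which a tree ball of radius $r$ has mass at most $r^\sigma$.

Given $r<\rho^\circ$, take on each branch the first ball of radius at most $r$. These balls are disjoint, carry the measure, and have radii at least $\delta r$. The number of them meeting a given ball of radius $r$ is therefore bounded in terms of $d$ and $\delta$. The mass distribution principle completes the proof. □

Large packings can be obtained from measures.

**Proposition 3.** *Let $K\subset\mathbb R^d$ be nonempty and compact, and let $m\in\mathbb N$. There exist a finite measure $\mu$ such that*
$$\mu(B_{2r}(x))\ge r^s\qquad\text{for all }x\in K,\ r\in\{1,2^{-1},\dots,2^{-m}\},\tag{3}$$
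*and a packing of $K$ with radii $r_i\in[2^{-m},1]$ such that $\mu(\mathbb R^d)\le2\sum r_i^s$.*

*Proof.* Start with $\mu=0$ and treat the radii $r=2^{-m},\dots,1$ in increasing order. As long as some $x\in K$ violates (3) for the current $r$, add an atom of mass $r^s$ at $x$ and record the ball $B_r(x)$. Centres recorded for the same $r$ are more than $2r$ apart. Hence the process terminates, and (3) holds.

Go through the recorded balls in reverse order, keeping a ball if it is disjoint from those already kept. A discarded ball meets a kept ball $B_r(x)$ that was recorded later, so its centre lies in $B_{2r}(x)$. The atoms placed in $B_{2r}(x)$ before $B_r(x)$ was recorded have total mass less than $r^s$. Thus the kept balls account for at least half of the mass. □

## 4. The Lower Estimate

The next proposition is the main step. Under (2), the mass of a measure satisfying (3) must grow with the number of scales.

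**Proposition 4.** *Let $0\in\Omega$, and let (2) hold for all $x\in\Omega\cap B_2$ and $0<\rho\le1$. If a measure $\mu$ of finite total mass $A$ satisfies (3) for $K=\Omega\cap B_4$ and some $m\ge1$, then*
$$m\le CA^{n^2}\alpha^{-p}.\tag{4}$$

*Proof.* Let $\lambda=\mu\times\dots\times\mu$ on $(\mathbb R^d)^n$, and let $\nu$ be its image under
$$\pi(y_1,\dots,y_n)=(y_1-y_n,\dots,y_{n-1}-y_n)\in\mathbb R^D.$$
The map $\pi$ is 2-Lipschitz and is invariant under addition of $\bar t=(t,\dots,t)$, $t\in\mathbb R^d$.

Let $E\subset K^n$, and let $r$ be one of the radii in (3). Choose a point of $E$ in each dyadic cube of side $r$ that meets $E$. The balls of radius $2r$ about these points have bounded overlap and $\lambda$-measure at least $r^D$. Consequently
$$\#\{\text{dyadic cubes of side }r\text{ meeting }E\}\le Cr^{-D}\lambda(E+B_{2r}).\tag{5}$$

1) *The stopping rule.* For a dyadic cube $S\subset\mathbb R^D$ of generation $0,\dots,m$ put
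$$S^*=\operatorname{cl}S+B_{8\ell(S)},\qquad f(S)=\nu(S^*)/\ell(S)^D.$$
Let $\Lambda=C_1A^n\alpha^{-D}$, and call $S$ *heavy* if $f(S)>\Lambda$. Let $H$ be the union of $S^*$ over all heavy $S$. The Vitali covering lemma gives $|H|\le CA^n/\Lambda$. Fix $C_1\ge1$ so large that $|H|\le\alpha^D$.

Among the cubes that are heavy or of generation $m$, take the maximal ones. They form a partition $\mathcal S$ of $\mathbb R^D$. No cube of generation 0 is heavy, so each $S\in\mathcal S$ has a parent that is not heavy. Hence $f(S)\le2^D\Lambda$.

The heavy cubes of $\mathcal S$ are disjoint subsets of $H$. For the cubes of generation $m$, the sets $S^*$ have bounded overlap. It follows that
$$\sum_{S\in\mathcal S}f(S)\ell(S)^D\le2^D\Lambda|H|+CA^n\le CA^n,$$
and therefore
$$\sum_{S\in\mathcal S}f(S)^2\ell(S)^D\le C\Lambda A^n.\tag{6}$$

2) *Coincidences counted from above.* For $S\in\mathcal S$ let $\mathcal R(S)$ be the family of dyadic cubes in $(\mathbb R^d)^n$ of side $\ell(S)$ that meet $K^n\cap\pi^{-1}(S)$. By (5), $\#\mathcal R(S)\le Cf(S)$.

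For $t\in\mathbb R^d$ let $\mathcal T(t)$ be the set of triples $(S,R,R')$ such that
$$S\in\mathcal S,\qquad R,R'\in\mathcal R(S),\qquad(R+\bar t)\cap R'\ne\emptyset.$$
Define
$$F(t)=\sum_{(S,R,R')\in\mathcal T(t)}\ell(S)^{D-d}.$$
A given triple belongs to $\mathcal T(t)$ only for $t$ in a cube of side $2\ell(S)$. Thus (6) yields
$$\int F(t)\,dt\le C\Lambda A^n.\tag{7}$$

3) *Coincidences counted from below.* Fix $\rho=2^{-k}$ with $0\le k\le m$, and fix $t$ with $\alpha\rho/2<|t|\le\alpha\rho$. We claim that
$$F(t)\ge c\,\alpha^{nD}\Lambda^{2-n}(\alpha\rho)^{-d}.\tag{8}$$

Condition (2) at the origin, with radius 1 and $a_n=0$, shows that $\pi((\Omega\cap B_2)^n)$ contains the ball $B_\alpha\subset\mathbb R^D$. Since $|B_\alpha\setminus H|\ge\alpha^D$, the set $B_\alpha\setminus H$ contains at least $c(\alpha/\rho)^D$ points at mutual distances greater than $8\rho$. Choose a preimage of each. We obtain a set $Z\subset(\Omega\cap B_2)^n$ such that
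$$\#Z\ge c(\alpha/\rho)^D,\qquad\pi(Z)\cap H=\emptyset,\tag{9}$$
and the balls $B_{2\rho}(z)$, $z\in Z$, are pairwise disjoint.

Fix $z\in Z$ and put
$$P=\Omega^n\cap B_{2\rho}(z)\subset K^n,\qquad Y=\{y\in\Omega^n\cap B_\rho(z):\ y+\bar t\in\Omega^n\}.$$
The cube of generation $k$ containing $\pi(z)$ is not heavy, so $\lambda(B_{4\rho}(z))\le\Lambda\rho^D$. By (5), $P$ meets at most $C\Lambda(\rho/r)^D$ dyadic cubes of side $r\in[2^{-m},\rho]$. As $dn-D=d$, every dyadic cube $R$ with side in this range satisfies
$$|P-R|\le C\Lambda\rho^D\ell(R)^d.\tag{10}$$

Let $y\in Y$, and let $S\in\mathcal S$ contain $\pi(y)$. Then $\ell(S)\le\rho$. Indeed, otherwise $S$ would be heavy and $\pi(z)\in S+B_{2\rho}\subset H$, contrary to (9).

Both $y$ and $y+\bar t$ lie in $K^n\cap\pi^{-1}(S)$. They determine a triple $(S,R,R')\in\mathcal T(t)$ with $y\in R\subset B_{2\rho}(z)$. Let $\mathcal T_z$ be the set of triples obtained in this way. Their cubes $R$ cover $Y$, and the sets $\mathcal T_z$ for different $z$ are disjoint.

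Take any $b^1,\dots,b^{n-2}$ in the ball $B_{\alpha\rho}$ of $(\mathbb R^d)^n$. For each $i$ apply (2) at $z_i$ with the shifts $0,t,b^1_i,\dots,b^{n-2}_i$. This gives $y\in Y$ with $y+b^j\in P$ for all $j$. Hence the Cartesian powers $(P-R)^{n-2}$, taken over $\mathcal T_z$, cover $(B_{\alpha\rho})^{n-2}$. Comparing volumes and using (10) together with $D-d=d(n-2)$, we get
$$\sum_{\mathcal T_z}\ell(S)^{D-d}\ge c\left(\alpha^{dn}\rho^d/\Lambda\right)^{n-2}.$$
For $n=2$ this says only that $\mathcal T_z\ne\emptyset$, which holds because $Y\ne\emptyset$.

Sum over $z\in Z$. In view of (9) and the identity $D+dn(n-2)+d=nD$, this proves (8).

4) *Conclusion.* The $m+1$ shells $\alpha2^{-k-1}<|t|\le\alpha2^{-k}$ are disjoint, and the $k$th has measure at least $(\alpha2^{-k})^d$. By (7) and (8),
$$(m+1)\,\alpha^{nD}\Lambda^{2-n}\le C\Lambda A^n.$$
Substituting the value of $\Lambda$ gives (4). □

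**Theorem 1.** *Let $\Omega\subset\mathbb R^d$ be closed and $0<\alpha\le1$. If $\{x\in\Omega:\theta(x)\ge\alpha\}$ is not meagre in Ω, then*
$$\dim_H\Omega\ge s+c\,\alpha^p.$$

*Proof.* After replacing $\alpha$ by $\alpha/2$, Proposition 1 provides $x^\circ$ and $\rho^\circ$. Take a ball $B_\rho(x)\subset B_{\rho^\circ}(x^\circ)$ with $x\in\Omega$, and map it onto $B_5$ by a translation and a dilation. The image of Ω, still denoted by Ω, satisfies the assumptions of Proposition 4.

Apply Proposition 3 to $K=\Omega\cap B_4$ with $m=\lceil C_2\alpha^{-p}\rceil$. If $C_2$ is large enough, (4) forces $A\ge4\cdot5^s$. Thus $B_5$ contains a packing of Ω with radii in $[2^{-m},1]$ and $\sum r_i^s\ge2\cdot5^s$.

Proposition 2 with $\delta=2^{-m}/5$ now gives $\dim_H\Omega\ge s+1/(m+3)$. □

Taking $\alpha=1,1/2,1/3,\dots$ we obtain the following.

**Corollary 1.1.** *If Ω is nonempty and closed and $\dim_H\Omega\le d(1-1/n)$, then its stationary points are residual, and hence dense, in Ω.*

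## 5. Sets Without Stationary Points

We first need a substitute for the cross for arbitrary $d$ and $n$. Let $\mathcal N(E,r)$ be the least number of balls of radius $r$ covering $E$.

**Proposition 5.** *There is a compact set $T\subset B_2$ containing 0 such that:*

(i) *$\dim_HT=s$, and $\mathcal N(T,r)\le Cr^{-s}$ for $0<r\le1$;*

(ii) *for all $a_1,\dots,a_n\in B_1$ there is $y\in B_1$ with $y+a_i\in T$ for all $i$.*

*If $d=n=2$, then $T$ can be chosen connected.*

*Proof.* Let $E_i$ consist of the sums $\sum_{j\ge1}\varepsilon_j2^{-j}$ in which $\varepsilon_j\in\{0,1\}$ and $\varepsilon_j=0$ for $j\equiv i\pmod n$. Put
$$T=\bigcup_{i=1}^n\big((E_i+\mathbb Z)\cap[-1,2]\big)^d.$$
The set $E_i^d$ is defined by allowing $2^{d(n-1)}$ digit vectors in base $2^n$. This gives (i).

It suffices to check (ii) in one coordinate and, by compactness, for dyadic rationals $a_i$. Choose the finitely many binary digits of $y\in[0,1)$ from the least significant to the most significant. Choose the $j$th digit so that the $j$th digit of $y+a_i$ modulo 1 vanishes, where $i\equiv j\pmod n$. Later choices do not affect this digit. Thus $y+a_i\in E_i+\mathbb Z$ for every $i$.

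For $d=n=2$ one can instead take $T=([-2,2]\times\{0\})\cup(\{0\}\times[-2,2])$. □

The examples are obtained by attaching small copies of $T$ at all scales.

**Theorem 2.** *The following sets exist.*

(i) *For every $\sigma\in(s,d]$ there is a compact set $\Omega\subset\mathbb R^d$ of Hausdorff and box dimension $\sigma$ such that*
$$\theta_\rho(x)\ge c(\sigma-s)^{1/s}\rho\qquad\text{for all }x\in\Omega,\ 0<\rho\le1.$$

(ii) *For every positive function $\psi$ with $\psi(\rho)\to0$ as $\rho\to+0$ there is a compact set $\Omega\subset\mathbb R^d$ of Hausdorff and box dimension $s$ such that $\theta_\rho(x)\ge\psi(\rho)\rho$ for all $x\in\Omega$ and all sufficiently small $\rho$.*

*If $d=n=2$, both sets can be chosen connected.*

*Proof.* Take a nonempty compact set $\Omega_0$ and a nonincreasing sequence $\gamma_k\in(0,1/4]$. Put $h_k=\gamma_k2^{-k}$. For $k\ge1$ let $X_k$ be a maximal subset of $\Omega_{k-1}$ with mutual distances greater than $2^{-k}$, and define
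$$\Omega_k=\Omega_{k-1}\cup(X_k+h_kT),\qquad\Omega=\operatorname{cl}\bigcup_k\Omega_k.$$
Since $h_{j+1}\le h_j/2$, we have
$$\Omega\subset\Omega_{j-1}+B_{4h_j},\qquad j\ge1.\tag{11}$$
In particular Ω is compact and $\Omega\subset X_k+B_{2^{1-k}}$. If $\Omega_0$ and $T$ are connected, so is Ω.

Let $x\in\Omega$ and $0<\rho\le1$. Choose $k$ with $3\cdot2^{-k}\le\rho<6\cdot2^{-k}$, and choose $x'\in X_k$ with $|x-x'|\le2^{1-k}$. Then $B_{h_k}(x')\subset B_\rho(x)$ and $x'+h_kT\subset\Omega$. Proposition 5 (ii) gives
$$\theta_\rho(x)\ge h_k\ge\gamma_k\rho/6.\tag{12}$$

To estimate $\#X_k$, let $J\le k$ be the first index with $h_J<2^{-k}$. By (11) and Proposition 5 (i),
$$\#X_k\le C\mathcal N(\Omega_{J-1},2^{-k})\le C\mathcal N(\Omega_0,2^{-k})+C\sum_{j<J}\#X_j\,(2^kh_j)^s.$$
Hence the numbers $u_k=2^{-sk}\#X_k$ satisfy
$$u_k\le C_3\,2^{-sk}\mathcal N(\Omega_0,2^{-k})+C_3\sum_{j<k}\gamma_j^su_j.\tag{13}$$

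Suppose that $\sigma>s$ and
$$\mathcal N(\Omega_0,r)=O(r^{-\sigma}),\qquad2C_3\lim_j\gamma_j^s<2^{\sigma-s}-1.\tag{14}$$
Then $u_k\le M2^{(\sigma-s)k}$ for a sufficiently large $M$, by induction on $k$. Indeed, the finitely many indices $j$ with $2C_3\gamma_j^s>2^{\sigma-s}-1$ contribute a bounded amount to (13). By the induction hypothesis the other indices contribute at most $\frac12M2^{(\sigma-s)k}$. Thus (14) implies that the upper box dimension of Ω is at most $\sigma$.

(i) Take $\gamma_k=c(\sigma-s)^{1/s}$ with $c$ small. Let $\Omega_0$ have Hausdorff dimension $\sigma$ and satisfy $\mathcal N(\Omega_0,r)=O(r^{-\sigma})$. A product of Cantor sets will do, or a Koch curve when $d=n=2$, or a cube when $\sigma=d$. The assertion follows from (12) and (14).

(ii) Take $\Omega_0=T$ and
$$\gamma_k=\min\Big(1/4,\ 6\sup_{\rho<6\cdot2^{-k}}\psi(\rho)\Big).$$
Then $\gamma_k\to0$, so (14) holds for every $\sigma>s$. Since $T\subset\Omega$, both dimensions equal $s$. The required inequality follows from (12). □

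**Corollary 2.1.** *The estimates (1) hold for all $0<\alpha\le1$.*

*Proof.* The lower estimate follows from Theorem 1 and the Baire theorem. For the upper one apply Theorem 2 (i) with $\sigma=s+(\alpha/c)^s$. If this number exceeds $d$, use a cube, for which $\theta\ge1$ everywhere. □

**Remark 1.** The set in Theorem 2 (ii) has no locally extremal point. Thus Corollary 1.1 cannot be strengthened to local extremality, nor to any prescribed rate of decay of $\theta_\rho(x)/\rho$.

**Remark 2.** Let $d=1$, $n=2$ and $\sigma<1$ in Theorem 2 (i). The set has empty interior and no isolated points, so every neighbourhood of each of its points contains a whole gap. The endpoints of a gap carry opposite Fréchet normals. By [7, Corollary 4.1] the set is weakly stationary everywhere, although $\theta$ is bounded away from zero on it. The two base points in [7, (24)] therefore cannot be replaced by one.

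## 6. Special Cases

### 6.1. Planar continua

Let $d=n=2$, so that $s=1$. For connected sets the construction of Section 5 has the optimal order.

We use Jones's theorem [6]. Let $\Gamma\subset\mathbb R^2$ be compact and connected. For a dyadic square $Q$ let $3Q$ be the concentric closed square of side $3\ell(Q)$. Let $\beta(Q)\ell(Q)$ be the width of a thinnest strip containing $\Gamma\cap3Q$. Then
$$\sum_Q\beta(Q)^2\ell(Q)\le C\,\mathcal H^1(\Gamma).\tag{15}$$
The central line of such a strip is denoted by $L(Q)$.

**Theorem 3.** *Let $n=2$, let $\Omega\subset\mathbb R^2$ be compact and connected, and let $0<\alpha\le1$. If $\{x\in\Omega:\theta(x)\ge\alpha\}$ is not meagre in Ω, then $\dim_H\Omega\ge1+c\alpha$. Conversely, there is a planar continuum with $\theta\ge\alpha$ everywhere and dimension at most $1+C\alpha$.*

*Proof.* The converse follows from Theorem 2 as in Corollary 2.1.

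For the lower estimate, halve $\alpha$ and apply Proposition 1. The set Ω is not a point, so we may assume $2\rho^\circ<\operatorname{diam}\Omega$. Rescale a ball to $B_5$ as in the proof of Theorem 1. Then $0\in\Omega\not\subset B_5$, and (2) holds for $x\in\Omega\cap B_2$ and $\rho\le1$.

Let $r=2^{-m}$, and let $X$ be a maximal subset of $K=\Omega\cap B_4$ with mutual distances greater than $2r$. We shall prove that
$$r\,\#X<10\quad\Longrightarrow\quad m\le C/\alpha.\tag{16}$$
For a suitable $m$ of order $1/\alpha$, the balls $B_r(x)$, $x\in X$, then form the packing required in Proposition 2, and the theorem follows.

Suppose that $r\,\#X<10$. Put
$$\Gamma=\operatorname{bd}B_4\cup\bigcup_{x\in X}\operatorname{bd}B_{2r}(x).$$
Every component of $K$ meets $\operatorname{bd}B_4$, and the congruent squares $B_{2r}(x)$ cover $K$. Hence Γ is connected. Its length is at most 192, and $K\subset\Gamma+B_{2r}$.

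Define $l\ge2$ by $2^{-l-1}<\alpha/4\le2^{-l}$, and let $0\le k\le m-l-10$. By connectedness, at least $2^k$ dyadic squares of generation $k$ meet $\Omega\cap B_2$. Fix such a square $Q$ and a point $x\in Q\cap\Omega\cap B_2$.

Apply (2) with $\rho=2^{-k-3}$ and the shifts $0,t$, where $|t|=\alpha\rho$ and $t$ is perpendicular to $L(Q)$. Move the two resulting points by at most $2r$ to points $y,y'\in\Gamma$, where $|y-x|\le2\rho$. Since $r\le\alpha\rho/256$, the chord $[y,y']$ makes an angle of at least $\pi/4$ with $L(Q)$, and
$$2^{-k-l-3}\le|y-y'|\le2^{-k-l}.$$

Put $Q_0=Q$. For $j=2,\dots,l$ let $Q_j$ be the square of generation $k+j$ containing $y$. Then
$$3Q_0\supset3Q_2\supset\dots\supset3Q_l\ni y,y'.$$
Since Γ is connected, each $\Gamma\cap3Q_j$ with $j\ge2$ has diameter at least $\ell(Q_j)$. So the angle between the lines of two consecutive squares in this chain is at most $C$ times the sum of their numbers $\beta$. Likewise, the angle between $[y,y']$ and $L(Q_l)$ is at most $C\beta(Q_l)$. It follows that $\sum_j\beta(Q_j)\ge c$.

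The Cauchy–Schwarz inequality gives $\sum_j2^{(l-j)/2}\beta(Q_j)^2\ge c$. Multiplying by $2^{-k-l}$, we obtain
$$c\,\alpha2^{-k}\le\sum_j2^{-(l-j)/2}\beta(Q_j)^2\ell(Q_j).$$

Sum over all $Q$ and $k$. For each $j$, a given dyadic square occurs as $Q_j$ at most nine times, and the factors $2^{-(l-j)/2}$ have bounded sum. By (15), $\alpha(m-l-10)\le C$. Since $l\le2+\log_2(1/\alpha)$, this proves (16). □

### 6.2. Ahlfors regular sets

We return to arbitrary $d$ and $n$. For sets that are homogeneous of dimension $s$, there is a counterpart of Corollary 1.1 in terms of measure, with a full limit in place of the lower limit.

**Theorem 4.** *Let Ω be compact, and suppose that it carries a Borel measure $\mu$ with*
$$A^{-1}r^s\le\mu(B_r(x))\le Ar^s\qquad(x\in\Omega,\ 0<r\le1)$$
*for some $A\ge1$. Then $\theta_\rho(x)/\rho\to0$ as $\rho\to+0$ for $\mu$-almost every $x$.*

*Proof.* Here the constants may also depend on $A$. Let $\lambda$ and $\pi$ be as in Proposition 4. On $\Omega^n$ the measure $\lambda$ is comparable to $\mathcal H^D$. Hence $|\pi(E)|\le C\lambda(E)$ for Borel sets $E\subset\Omega^n$.

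Fix $\alpha\in(0,1]$ and put $\Lambda=C_4\alpha^{-D}$ with $C_4$ large. Call a Borel set $E\subset\Omega^n$ *tame* if
$$\lambda(E\cap\pi^{-1}(V))\le\Lambda|V|\qquad\text{for all Borel }V\subset\mathbb R^D.$$

1) *If $\rho\le1/2$ and $\theta_\rho(x)>\alpha\rho$, then $W=(\Omega\cap B_{2\rho}(x))^n$ contains a tame set of $\lambda$-measure at least $c(\alpha\rho)^D$.*

We have $\pi(W)\supset B_{\alpha\rho}$ and $\lambda(W)\le C\rho^D$. Consider the image of $\lambda|_W$ under $\pi$. Remove from $B_{\alpha\rho}$ a Borel null set carrying its singular part, and also the set where the density of its absolutely continuous part exceeds Λ. By Chebyshev's inequality the remaining set $V$ has measure at least $(\alpha\rho)^D$. The set $W\cap\pi^{-1}(V)$ is tame and projects onto $V$, which proves the claim.

2) *Up to a $\mu$-null set, Ω is covered by finitely many Borel sets $U$ such that $\lambda(E\cap U^n)=0$ for every tame $E$.*

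Fix $\varepsilon\in(0,1)$ with $4^D\Lambda\varepsilon^s\le A^{-n}/2$. Define the *$k$th colour* of $x\in\Omega$ as the family of closed cubes of the $\varepsilon$-grid that meet $2^k(\Omega-x)\cap B_1$. It is a Borel function of $x$ with values in a finite set independent of $k$.

Suppose that all coordinates of $z\in\Omega^n$ have the same $k$th colour, and put $\rho=2^{-k}$. For every $y_n\in\Omega\cap B_\rho(z_n)$ and every $i<n$, some point of Ω lies within $\varepsilon\rho$ of $z_i+y_n-z_n$. By Fubini's theorem, the set
$$G=\{y\in B_{3\rho}(z):\ |\pi(y)-\pi(z)|\le2\varepsilon\rho\}$$
satisfies $\lambda(G)\ge A^{-n}\varepsilon^{D-s}\rho^D$. For tame $E$ we have
$$\lambda(E\cap G)\le\Lambda(4\varepsilon\rho)^D\le\lambda(G)/2.$$
Thus $E$ misses a fixed proportion of $B_{3\rho}(z)$. If $z$ is a density point of $E$, this can happen for only finitely many $k$.

Let $\chi_{k,\kappa}$ be the indicator of the set of points with $k$th colour $\kappa$. The density theorem and dominated convergence give
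$$\int_E\prod_{i=1}^n\chi_{k,\kappa}(z_i)\,d\lambda(z)\to0\qquad(k\to\infty)$$
for every colour $\kappa$ and every tame $E$.

Choose one subsequence along which $\chi_{k,\kappa}\to g_\kappa$ weakly* in $L^\infty(\mu)$ for all $\kappa$. The products above then converge weakly* in $L^\infty(\lambda)$, because they are bounded and product functions span a dense subspace of $L^1(\lambda)$. Hence $\int_E\prod_ig_\kappa(z_i)\,d\lambda=0$. Since $g_\kappa\ge0$ and $\sum_\kappa g_\kappa=1$, the sets $\{g_\kappa>0\}$ have the required properties.

3) Almost every $x$ is a density point of one of the sets $U$ from 2). At such a point $\lambda(W\setminus U^n)=o(\rho^D)$. Every tame subset of $W$ therefore has measure $o(\rho^D)$. By 1), $\theta_\rho(x)\le\alpha\rho$ for all small $\rho$. It remains to let $\alpha$ run through a sequence tending to zero. □

## References

[1] Agranovsky, M. L., and Narayanan, E. K. $L^p$-integrability, supports of Fourier transforms and uniqueness for convolution equations. *J. Fourier Anal. Appl. 10* (2004), 315–324.

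[2] Bishop, C. J., and Jones, P. W. Wiggly sets and limit sets. *Ark. Mat. 35* (1997), 201–224.

[3] Bui, H. T., Cuong, N. D., and Kruger, A. Y. Geometric and metric characterizations of transversality properties. *Vietnam J. Math. 48* (2020), 277–297.

[4] Davies, R. O., Marstrand, J. M., and Taylor, S. J. On the intersections of transforms of linear sets. *Colloq. Math. 7* (1960), 237–243.

[5] Halberstam, H., and Roth, K. F. *Sequences.* Clarendon Press, Oxford, 1966.

[6] Jones, P. W. Rectifiable sets and the traveling salesman problem. *Invent. Math. 102* (1990), 1–15.

[7] Kruger, A. Y. Stationarity and regularity of set systems. *Pacific J. Optim. 1* (2005), 101–126.

[8] Kruger, A. Y., Luke, D. R., and Thao, N. H. Set regularities and feasibility problems. *Math. Program. 168* (2018), 279–311.

[9] Kruger, A. Y., and Thao, N. H. Quantitative characterizations of regularity properties of collections of sets. *J. Optim. Theory Appl. 164* (2015), 41–67.

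[10] Mattila, P. *Geometry of Sets and Measures in Euclidean Spaces.* Cambridge University Press, Cambridge, 1995.

[11] Senthil Raani, K. S. $L^p$-integrability, dimensions of supports of Fourier transforms and applications. *J. Fourier Anal. Appl. 20* (2014), 801–815.

[12] Shmerkin, P., and Suomala, V. Patterns in random fractals. *Amer. J. Math. 142* (2020), 683–749.

[13] Steinhaus, H. Sur les distances des points dans les ensembles de mesure positive. *Fund. Math. 1* (1920), 93–104.

[14] Yavicoli, A. Thickness and a gap lemma in $\mathbb R^d$. arXiv:2204.08428 (2022).
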